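# Entropy numbers of Gaussian reproducing kernel Hilbert spaces and their dependence on the norm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Covering numbers, Entropy numbers, Gaussian RKHS, Bounded trigonometric polynomials, Small deviations

**Abstract.** Kühn [J. Complexity 27 (2011) 489–499] proved that the unit ball of a Gaussian reproducing kernel Hilbert space (RKHS) on $[0,1]^d$ has metric entropy of the same order in every $L_p$, $2\le p\le\infty$. We determine where this independence of the norm ends. For fixed width and dimension, the entropies for two different exponents in this range differ asymptotically by a non-zero multiple of $(\log\frac1\varepsilon/\log\log\frac1\varepsilon)^d$, and all larger terms are given by one explicit sum.

This yields the *entropy numbers themselves up to a factor* $1+o(1)$. The formula contains a constant $\kappa(p,d)$, which we obtain as a limit of volume ratios for trigonometric polynomials. For $p>2$ we have no closed form for it, but we prove explicit bounds and show that $\kappa(\infty,d)\sim\sqrt{d\log d}$ as $d\to\infty$. The small deviations of the associated Gaussian field are determined with the same precision.

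## 1. Introduction

Error bounds in learning theory often rest on the covering numbers $\mathcal N(\varepsilon)$ of the unit ball of a Gaussian RKHS. Improving an estimate of Zhou [20], Kühn [9] showed that on the cube $[0,1]^d$ the function $\log\mathcal N(\varepsilon)$ has the order
$$\psi_d(\varepsilon)=\frac{(\log\frac1\varepsilon)^{d+1}}{(\log\log\frac1\varepsilon)^d}$$
in every $L_p$-norm with $2\le p\le\infty$. He deduced the same order for the small deviation function of the corresponding Gaussian field (see also [3] for $d=1$). For both quantities he asked about strong equivalence.

Steinwart and Fischer [15] improved the constants in the upper bound, and Karol' and Nazarov [8] found the leading constant for small deviations in $L_2$. Precise methods exist for Hilbert norms, see [5] for coverings of ellipsoids and the survey [10] for small deviations. For related classes of holomorphic functions in the sup-norm we refer to Allard and Bölcskei [1] and Finski [6].

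The usual route to the sup-norm is a comparison with a Hilbert norm on a space of $m$ polynomials. This costs $O(m\log m)$ in the entropy, as in [6, Proposition 2.1]. In our situation the effect of the norm turns out to be of order $m$, so such a comparison cannot detect it. For the same reason it cannot give the order of the entropy numbers $e_k$, the inverse of the covering numbers.

In this note we compute the entropy with an error $o(m)$. For fixed width and dimension and $2\le p\le\infty$, this gives $e_k$ up to a factor $1+o(1)$. In particular, the embeddings $I_p$ of the RKHS into $L_p([0,1]^d)$ satisfy
$$\lim_{k\to\infty}\frac{e_k(I_p)}{e_k(I_2)}=\Big(\frac4\pi\Big)^{d(\frac12-\frac1p)}\kappa(p,d),$$
whatever the width of the kernel. We prove that $\kappa(p,d)>1$ for $p>2$ and find its sharp asymptotic behaviour as $d\to\infty$. Consequently no entropy formula that is independent of $p$ can have an error $o\big((\log\frac1\varepsilon/\log\log\frac1\varepsilon)^d\big)$, while an error of this order is attained. Kühn's questions concern the leading term and are answered as a by-product.

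The constant $\kappa(p,d)$ compares the volumes of the $L_2$- and $L_p$-balls in spaces of trigonometric polynomials. Estimates of these volumes up to factors $C^m$, and their use for entropy numbers, go back to Kashin and Temlyakov, see [18]. We need the existence of the limit, for which we know of no earlier proof. For $d=1$ and $p=\infty$, its evaluation is the periodic form of a problem of Shannon on band-limited signals of bounded amplitude, see [13, Section 26] and [11].

Section 2 contains the tools from convexity and a factorization of the embedding. The results on $\kappa(p,d)$ and on covering numbers are proved in Section 3, and small deviations are treated in Section 4.

## 2. Preliminaries

All spaces are real, $2\le p\le\infty$, and $f\sim g$ means $f/g\to1$. Unless stated otherwise, positive constants $c,C$ and the symbols $O,o$ may depend on $p$, $d$ and the kernel parameter $\sigma$. By $\omega(\eta)$ we denote quantities that depend only on $\eta$ and $d$ and tend to $0$ with $\eta$.

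Two classical inequalities will be used repeatedly.

* *Anderson's inequality* [2]: if $Y$ is a centered Gaussian vector, or has a symmetric log-concave density, then $\mathbb P(Y+y\in K)\le\mathbb P(Y\in K)$ for all $y$ and all closed symmetric convex sets $K$.
* *Šidák's inequality* [14]: countably many centered jointly Gaussian variables satisfy $\mathbb P(|Y_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|Y_i|\le t_i)$.

### 2.1. Covering numbers and volumes

Let $\mathcal N(\varepsilon,K;X)$ be the least number of closed $\varepsilon$-balls of a normed space $X$ that cover $K$. For an operator $T$ into $X$ we write $\mathcal N(\varepsilon,T)$ when $K$ is the image of the unit ball. The *entropy numbers* are
$$e_k(T)=\inf\{\varepsilon>0:\mathcal N(\varepsilon,T)\le2^{k-1}\}.$$

Let $b_m$ be the volume of the Euclidean unit ball in $\mathbb R^m$, so that
$$\sqrt m\,b_m^{1/m}\to\sqrt{2\pi e}.\tag{1}$$
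The *volume radius* of a convex body $K$ in an $m$-dimensional Euclidean space is $\operatorname{vr}(K)=(\operatorname{vol}K/b_m)^{1/m}$. If $K_1,K_2$ are symmetric convex bodies in orthogonal subspaces of dimensions $m-r$ and $r$, then
$$\operatorname{vol}\operatorname{conv}(K_1\cup K_2)=\binom mr^{-1}\operatorname{vol}K_1\operatorname{vol}K_2.\tag{2}$$

**Lemma 1.** *Let $K$ be a symmetric convex body in an $m$-dimensional Euclidean space $F$.*

(a) *If $F$ is a subspace of a normed space $X$ whose unit ball meets $F$ in $W$, then, with an absolute constant $C$,*
$$\frac{\operatorname{vol}K}{\operatorname{vol}(\varepsilon W)}\le\mathcal N(\varepsilon,K;X)\le Cm^2\,\frac{\operatorname{vol}(K+\varepsilon W)}{\operatorname{vol}(\varepsilon W)}.$$

(b) *If $K$ lies in the Euclidean unit ball and $E\subset F$ is a subspace of codimension $r\le\eta m$, where $\eta\le\frac12$, then $\operatorname{vr}(K)\le\operatorname{vr}(K\cap E)+\omega(\eta)$.*

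**Proof.** Among parallel sections of a symmetric convex body the central one has the largest volume. This gives the lower bound in (a). The upper bound is a weak form of the theorem of Rogers and Zong [12].

In (b), the same fact on sections gives $\operatorname{vol}K\le b_r\operatorname{vol}(K\cap E)$. By (2) we have $b_rb_{m-r}\le\binom mrb_m$, and $\binom mr\le(e/\eta)^{\eta m}$. With $x=\operatorname{vr}(K\cap E)\le1$ we obtain
$$\operatorname{vr}(K)\le(e/\eta)^\eta x^{1-\eta}\le(e/\eta)^\eta(x+\eta).\qquad\square$$

### 2.2. Trigonometric polynomials

The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries the normalized Lebesgue measure. Let $T_N$ be the space of real trigonometric polynomials with frequencies in
$$\Omega_N=\{\nu\in\mathbb Z^d:|\nu_1|+\dots+|\nu_d|\le N\},$$
and let $V_N\subset T_N$ consist of those that are even in each variable. Then $\dim T_N\sim(2N)^d/d!$ and $\dim V_N=\binom{N+d}d$.

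Put $\mu_0=1$, $\mu_l=\sqrt2$ for $l\ge1$, and $\chi_l(\theta)=\mu_l\cos l\theta$. The tensor products $\chi_\alpha$ with $\alpha\in\mathbb N_0^d$ and $|\alpha|=\sum\alpha_i\le N$ form an orthonormal basis (ONB) of $V_N$. Bernstein's inequality for functions of exponential type, applied along lines, gives
$$|f(\theta+h)-f(\theta)|\le N\|h\|_\infty\|f\|_\infty\qquad(f\in T_N).\tag{3}$$

For a finite-dimensional space $E$ of bounded functions, equipped with the inner product of $L_2(\mathbb T^d)$, we set
$$B_p(E)=\{f\in E:\|f\|_p\le1\},\qquad v_p(E)=\operatorname{vr}(B_p(E))\le1.$$

**Lemma 2.** *Let $F=T_N$ or $F=V_N$, $N\ge1$. Then $v_p(F)\ge c_d>0$, where $c_d$ depends only on $d$. If $E\subset F$ is a subspace with $\dim E\ge(1-\eta)\dim F$ and $\eta\le\frac12$, then $|v_p(E)-v_p(F)|\le\omega(\eta)$.*

**Proof.** Take the uniform grid with $L=(8N)^d$ points $\theta_i$. The map $f\mapsto L^{-1/2}(f(\theta_i))_i$ is an isometry of $T_N$ into $\ell_2^L$, and $\|f\|_\infty\le2\max_i|f(\theta_i)|$ by (3). Vaaler [19] proved that every central section of $[-\frac12,\frac12]^L$ has volume at least $1$. Hence
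$$\operatorname{vol}B_\infty(E')\ge L^{-r/2}\quad\text{for every $r$-dimensional subspace }E'\subset T_N.$$
Since $m=\dim F\ge N^d/d!$, the first claim follows from (1).

Now let $E'=F\ominus E$. We have $b_m/b_{m-r}\le(C/\sqrt m)^r$, so (2) gives
$$v_p(F)^m\ge\binom mr^{-1}\Big(\frac{\sqrt m}{C\sqrt L}\Big)^rv_p(E)^{m-r}.$$
Thus $v_p(F)\ge v_p(E)-\omega(\eta)$. The opposite inequality is Lemma 1(b). $\square$

### 2.3. Gaussian reproducing kernel Hilbert spaces

Let $H_\sigma$ be the RKHS of the kernel $\exp(-\sigma^2\|x-y\|_2^2)$ on $[0,1]^d$. Let $I_p$ be its embedding into $L_p([0,1]^d)$, or into $C([0,1]^d)$ if $p=\infty$. By [16] and translation invariance, the functions
$$h_\alpha(x)=\prod_{i=1}^d\sqrt{\frac{(2\sigma^2)^{\alpha_i}}{\alpha_i!}}\,\big(x_i-\tfrac12\big)^{\alpha_i}e^{-\sigma^2(x_i-1/2)^2},\qquad\alpha\in\mathbb N_0^d,$$
form an ONB of $H_\sigma$. We use it to identify $H_\sigma$ with $\ell_2(\mathbb N_0^d)$. Put
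$$q=\frac{\sigma^2}8,\qquad s_\alpha=\sqrt{\frac{q^{|\alpha|}}{\alpha_1!\cdots\alpha_d!}},\qquad w_1(t)=e^{-2q\cos^2t}\Big(\frac\pi2|\sin t|\Big)^{1/p},\qquad w=w_1^{\otimes d}.$$
For $p=\infty$ the factor with exponent $1/p$ is omitted.

Substitute $x_i=\frac12(1+\cos\theta_i)$ and divide by the Gaussian factor. This identifies the target space of $I_p$ isometrically with a space $\mathcal X$ of functions on $\mathbb T^d$, even in each variable, with norm $\|wf\|_p$. The function $h_\alpha$ becomes $s_\alpha\prod_i(2\cos\theta_i)^{\alpha_i}$. We note that
$$\|f\|_2\le\|f\|_\infty\le CN^d\|wf\|_p\qquad(f\in V_N).\tag{4}$$
Indeed, by (3) we have $|f|\ge\frac12\|f\|_\infty$ on a cube of side $1/N$, and this cube contains one of side $1/(4N)$ on which $w\ge cN^{-d/p}$.

**Lemma 3.** *We have $I_p=SU$, where $Sy=\sum_\beta s_\beta y_\beta\chi_\beta$ and $U$ is an isomorphism of $\ell_2(\mathbb N_0^d)$. The entries $U_{\beta\alpha}$ vanish unless $\alpha=\beta+2j$ with $j\in\mathbb N_0^d$, and*
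$$U_{\beta\beta}=\prod_i\mu_{\beta_i},\qquad0\le U_{\beta,\beta+2j}\le2^{d/2}\prod_i\frac{(2q)^{j_i}}{j_i!}.$$

**Proof.** By taking tensor powers it suffices to treat $d=1$. The expansion
$$(2\cos\theta)^k=\sum_{0\le j\le k/2}\binom kj\mu_{k-2j}\chi_{k-2j}(\theta)$$
gives the factorization with
$$U_{l,l+2j}=\mu_l\frac{q^j}{j!}\rho_{l,j},\qquad\rho_{l,j}^2=\prod_{i=1}^j\frac{l+j+i}{l+i}\in[1,4^j].$$
The inverse matrix is read off from the Chebyshev identity
$$2\cos k\theta=\sum_{0\le j\le k/2}(-1)^j\frac k{k-j}\binom{k-j}j(2\cos\theta)^{k-2j}\qquad(k\ge1).$$
For $k=l+2j\ge1$ its $(l,k)$ entry is $\frac{k}{\mu_k(k-j)}\cdot\frac{(-q)^j}{j!\,\rho_{l,j}}$, which has modulus at most $2q^j/j!$. So both matrices are norm convergent sums of weighted shifts. $\square$

Our results will be expressed through the functions
$$\Phi(\varepsilon)=\sum_{\alpha\in\mathbb N_0^d}\log_+\frac{s_\alpha}\varepsilon,\qquad n=n(\varepsilon)=\frac{2\log\frac1\varepsilon}{\log\log\frac1\varepsilon},\qquad D(\varepsilon)=\frac{n^d}{d!},$$
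none of which depends on $p$. Clearly
$$\log\frac1{s_\alpha}=\frac{|\alpha|}2\log|\alpha|+O(|\alpha|),\qquad\log\frac1\varepsilon\sim\frac n2\log n.\tag{5}$$
Hence $\operatorname{card}\{\alpha:s_\alpha\ge\varepsilon\}\sim D(\varepsilon)$. Since $\Phi(\varepsilon)=\int_\varepsilon^\infty\operatorname{card}\{\alpha:s_\alpha\ge t\}\,\frac{dt}t$, it follows for fixed $a>0$ that
$$\Phi(\varepsilon)\sim\frac{2^d}{(d+1)!}\psi_d(\varepsilon),\qquad\Phi(\varepsilon/a)=\Phi(\varepsilon)+(\log a+o(1))D(\varepsilon).\tag{6}$$

Order the multi-indices coordinatewise and split them into three sets,
$$\Lambda=\{\alpha:s_\beta\ge\varepsilon n^{d+1}\text{ for some }\beta\ge\alpha\},\qquad\Gamma=\{\alpha\notin\Lambda:s_\alpha>\varepsilon n^{-d-2}\},$$
and the remaining set $\Gamma'$. Then $\Lambda$ is a lower set, that is, $\beta\le\alpha\in\Lambda$ implies $\beta\in\Lambda$. Let $P$ be the coordinate projection onto $\ell_2(\Lambda)$.

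By Lemma 3, $U$ maps $\ell_2(\Lambda)$ into itself. We denote this restriction by $A$ and put $Z=PU(1-P)$. The norms $\|A^{-1}\|$ and $\|Z\|$ are bounded uniformly in $\varepsilon$.

**Lemma 4.** *As $\varepsilon\to0$, the following hold.*

(a) *$\Lambda$ lies between two sets $\{|\alpha|\le(1\pm o(1))n\}$, so that $m:=\operatorname{card}\Lambda\sim D(\varepsilon)$. On $\Lambda$ we have $s_\alpha\ge c\,\varepsilon n^{d+1}$.*

(b) *$\operatorname{card}\Gamma=O(n^{d-1})$ and $\sum_{\alpha\in\Gamma'}|\alpha|s_\alpha=O(\varepsilon/n)$.*

(c) *$\Phi(\varepsilon/a)=\sum_{\alpha\in\Lambda}\log(as_\alpha/\varepsilon)+o(m)$, uniformly for $1\le a\le n^d$.*

(d) *$\det A=2^{dm/2}e^{o(m)}$, and the Hilbert–Schmidt norm of $Z$ satisfies $\|Z\|_{HS}^2=o(m)$.*

**Proof.** (a) The sequence $q^k/k!$ is eventually decreasing, so $s_\beta\le Cs_\alpha$ for $\beta\ge\alpha$. Now use (5).

(b) For $\alpha\in\Gamma$ we have $|\alpha|\sim n$, so some coordinate satisfies $\alpha_i\ge n/(2d)$. There are $O(n^{d-1})$ choices for $i$ and the other coordinates. In this range, raising $\alpha_i$ by one multiplies $s_\alpha$ by $O(n^{-1/2})$. Therefore only $O(1)$ values of $\alpha_i$ give $\varepsilon n^{-d-2}<s_\alpha<\varepsilon n^{d+1}$.

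In the sum over $\Gamma'$, the indices with $|\alpha|\le2n$ contribute $O(n^{d+1})\,\varepsilon n^{-d-2}$. By (5) the others contribute $O(\varepsilon^{3/2})$.

(c) The terms of $\Phi(\varepsilon/a)$ are positive on $\Lambda$, are $O(\log n)$ on $\Gamma$, and vanish on $\Gamma'$.

(d) The matrix $A$ is triangular, and only $O(n^{d-1})$ indices in $\Lambda$ have a zero coordinate. This gives the determinant. Next fix $\delta>0$. By (a) and Lemma 3, the rows of $Z$ with $|\beta|\le(1-\delta)n$ have norms tending uniformly to zero. There are $O(\delta m)$ other rows, and their norms are bounded. $\square$

## 3. Main results and proofs

We begin with the constant that carries the dependence on the norm. Let $g$ be a standard normal variable and $\gamma_p=(\mathbb E|g|^p)^{1/p}$.

**Theorem 5.** *Let $d\in\mathbb N$ and $2\le p\le\infty$. The limits*
$$\kappa(p,d):=\lim_{N\to\infty}\frac1{v_p(T_N)}=\lim_{N\to\infty}\frac1{v_p(V_N)}$$
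*exist, are finite and coincide. We have*
$$\frac{\sqrt{2\pi e}}{2\,\Gamma(1+\frac1p)(pe)^{1/p}}\le\kappa(p,d)\le\gamma_p\quad(p<\infty),\qquad\kappa(\infty,d)\ge\sqrt{\frac{\pi e}2}.\tag{7}$$
*Moreover, as $d\to\infty$,*
$$\kappa(p,d)\to\gamma_p\quad\text{for fixed }p<\infty,\qquad\kappa(\infty,d)\sim\sqrt{d\log d}.\tag{8}$$

Clearly $\kappa(2,d)=1$, and $\kappa(p,d)$ is non-decreasing in $p$. The lower bound in (7) exceeds $1$ for $p>2$. Indeed, the logarithm of its denominator is the differential entropy of the density proportional to $e^{-|x|^p/p}$, whose variance is less than $1$. For example, $1.25<\kappa(4,d)<1.32$ in every dimension.

**Proof.** *Step 1. Existence of the limit.*

By Lemma 2 it is enough to prove
$$\liminf_Nv_p(T_N)\ge\limsup_\ell v_p(V_\ell),\qquad\liminf_Nv_p(V_N)\ge\limsup_\ell v_p(T_\ell).\tag{9}$$
The idea is to glue many polynomials of degree $\ell$ into one polynomial, without increasing the norm and with almost no loss of volume.

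Fix a small $\eta>0$. For $M\in\mathbb N$ divide $\mathbb T^d$ into the $(2M)^d$ cubes $Q$ of the grid $\frac\pi M\mathbb Z^d$. Let $F$ be the space of functions $f=\sum_Q1_Qf_Q$ in one of the following two cases.

* *Case 1.* $f_Q(\theta)=g_Q(M\theta)$ with arbitrary $g_Q\in V_\ell$. There are $J=(2M)^d$ free pieces.
* *Case 2.* $f_Q(\theta)=g_Q(2M\theta)$ with arbitrary $g_Q\in T_\ell$ for $Q\subset[0,\pi]^d$. The other pieces are obtained by reflection, so that $f$ is even in each variable. There are $J=M^d$ free pieces.

Write $G=V_\ell$ in Case 1 and $G=T_\ell$ in Case 2. For finite $p$, the number $\|f\|_p^p$ is the average of $\|g_Q\|_p^p$ over the free pieces. Thus, for all $p$,
$$K=\{f\in F:\|g_Q\|_p\le1\text{ for all free }Q\}\subset B_p(F)\subset B_2(F).$$
The body $K$ is an orthogonal product of $J$ copies of $J^{-1/2}B_p(G)$. By (1), for large $\ell$ and all $M$,
$$\operatorname{vr}(K)\ge v_p(G)-\eta.\tag{10}$$

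Let $\mathcal F$ be the product of the Fejér kernels of order $LM$ in each variable, and put $\varphi_Q=\mathcal F*1_Q$. These functions are non-negative, belong to $T_{dLM}$ and sum to $1$. The mass of $\mathcal F$ outside $\{\|\theta\|_\infty\le\delta/M\}$ is $O(1/(L\delta))$. We can therefore fix $L=L(\eta,d)$ such that, for all $M$,
$$\|\varphi_Q-1_Q\|_2^2\le\|\varphi_Q-1_Q\|_1\le8^{-d}\eta^4|Q|,\tag{11}$$
where $|Q|=(2M)^{-d}$. Define
$$Rf=\sum_Q\varphi_Qf_Q.$$
In Case 1, $R$ maps $F$ into $T_N$ if $(\ell+dL)M\le N$. In Case 2, it maps $F$ into $V_N$ if $(2\ell+dL)M\le N$. Given $N$, we take the largest such $M$ and call the target space $G_N$.

We claim that $\|Rf\|_p\le1$ for $f\in K$. This is clear for $p=\infty$. For $p<\infty$, convexity gives
$$\|Rf\|_p^p\le\sum_Q\int\varphi_Q|f_Q|^p=\sum_Q\int_Q\mathcal F*|f_Q|^p.$$
In Case 1 the function $|f_Q|^p$ is invariant under reflections in the faces of the cubes. In Case 2 it is invariant under translations by $\frac\pi M\mathbb Z^d$. The convolution inherits this invariance, and both groups act transitively on the cubes. So the mean of $\mathcal F*|f_Q|^p$ over $Q$ equals its mean over $\mathbb T^d$, which is at most $1$. This proves the claim.

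The space $F$ has an ONB whose elements have at most $2^d$ non-zero pieces $f_Q$, each with $\|f_Q\|_\infty\le2^{d/2}\sqrt J$. By (11), every such element satisfies $\|Rf-f\|_2\le\eta^2$. Hence $\|R-\mathrm{id}\|_{HS}^2\le\eta^4\dim F$. It follows that there is a subspace $E\subset F$ of codimension at most $\eta^2\dim F$ on which $\|Rf\|_2\ge(1-\eta)\|f\|_2$.

Since $R(K\cap E)\subset B_p(RE)$, Lemma 1(b) and (10) yield
$$v_p(RE)\ge(1-\eta)\operatorname{vr}(K\cap E)\ge v_p(G)-\omega(\eta).$$
In both cases $\lim_{\ell\to\infty}\lim_{N\to\infty}\dim F/\dim G_N=1$. Thus $\dim RE\ge(1-\eta)\dim G_N$ if first $\ell$ and then $N$ is large. Lemma 2 now gives $\liminf_Nv_p(G_N)\ge v_p(G)-\omega(\eta)$ for all large $\ell$, and (9) follows.

*Step 2. The bounds (7).*

For the rest of the proof let $m=\dim T_N$. Let $Y$ be $m^{-1/2}$ times a standard Gaussian vector in $T_N$. It is a stationary field with variance $1$ and covariance
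$$r(\theta)=\frac1m\sum_{\nu\in\Omega_N}e^{i\langle\nu,\theta\rangle}.$$
Let $p<\infty$ and $\Theta=Y/\|Y\|_2$. Polar coordinates and Jensen's inequality give
$$v_p(T_N)=\big(\mathbb E\|\Theta\|_p^{-m}\big)^{1/m}\ge\big(\mathbb E\|\Theta\|_p^p\big)^{-1/p}=\frac{(\mathbb E\|Y\|_2^p)^{1/p}}{\gamma_p}\ge\frac1{\gamma_p}.$$

For the other direction we follow Ball [4]. The geometric Brascamp–Lieb inequality states that
$$\int_{\mathbb R^m}\prod_i\phi(\langle x,u_i\rangle)^{c_i}\,dx\le\Big(\int_{\mathbb R}\phi\Big)^m$$
whenever $\phi\ge0$, $c_i>0$ and the $u_i$ are unit vectors with $\sum c_iu_i\otimes u_i=\mathrm{id}$. On a fine uniform grid we have $f(\theta_i)=\sqrt m\langle f,u_i\rangle$ for $f\in T_N$, where the $u_i$ satisfy this condition with equal weights. Taking $\phi(t)=e^{-|t|^p}$ and refining the grid, we obtain
$$\Gamma\Big(1+\frac mp\Big)m^{m(\frac12-\frac1p)}\operatorname{vol}B_p(T_N)=\int_{T_N}e^{-m^{1-p/2}\|f\|_p^p}\,df\le\Big(2\Gamma\big(1+\tfrac1p\big)\Big)^m.$$
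Stirling's formula and (1) give the lower bound for finite $p$. Letting $p\to\infty$ gives the bound for $\kappa(\infty,d)$.

*Step 3. Lower estimates for large $d$.*

Let $\phi$ be an odd function with $\mathbb E\phi(g)^2<\infty$. Write $\phi=\sum_ka_k\mathrm{He}_k/\sqrt{k!}$ in terms of the monic Hermite polynomials, and suppose that $a_1>0$. Let $\Pi$ be the orthogonal projection onto $T_N$, and let $\frac1p+\frac1{p'}=1$. Since $B_p(T_N)\subset B_2(T_N)$, we have
$$\sup_{f\in B_p(T_N)}\langle f,Y\rangle\le\frac{\|\phi(Y)\|_{p'}}{a_1}+\Big\|\Pi\Big(\frac{\phi(Y)}{a_1}-Y\Big)\Big\|_2.\tag{12}$$
As in the classical computation of the spectrum of clipped noise, the field $\phi(Y)/a_1-Y$ has covariance $\sum_{k\ge3}(a_k/a_1)^2r^k$. So the second moment of the last term in (12) is
$$\sum_{k\ge3}(a_k/a_1)^2\,\mathbb P(\nu_1+\dots+\nu_k\in\Omega_N),$$
where the $\nu_i$ are independent and uniform on $\Omega_N$. As $N\to\infty$, these probabilities converge to
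$$\pi_k=\mathbb P(z_1+\dots+z_k\in\Omega),$$
where the $z_i$ are independent and uniform on $\Omega=\{x\in\mathbb R^d:\|x\|_1\le d\}$.

By Urysohn's inequality, the volume radius of a convex body is at most the spherical mean of its support function. Since $\mathbb E\|Y\|_2\to1$, taking expectations in (12) gives
$$\frac1{\kappa(p,d)}\le\frac{(\mathbb E|\phi(g)|^{p'})^{1/p'}}{a_1}+\Big(\sum_{k\ge3}\frac{a_k^2}{a_1^2}\,\pi_k\Big)^{1/2}.\tag{13}$$

We next estimate $\pi_k$. By Anderson's inequality it is non-increasing in $k$. The density of $z_i$ is at most $e\sqrt d$ times the product Laplace density $2^{-d}e^{-\|x\|_1}$. Hence
$$\pi_k\le(e\sqrt d)^k\,\mathbb P(|\zeta_1|+\dots+|\zeta_d|\le d),$$
where the $\zeta_j$ are independent and each is a sum of $k$ independent standard Laplace variables.

For $k=2$ we have $\mathbb E|\zeta_j|=\frac32$, so Chernoff's bound applies. For general $k$ the density of $\zeta_j$ is at most $\frac1{2\pi}\int(1+x^2)^{-k}dx\le\frac1{2\sqrt k}$, while $\operatorname{vol}\Omega\le(2e)^d$. This gives $\pi_k\le(e\sqrt d)^k(e/\sqrt k)^d$. With $k_0=\lfloor d/\log^2d\rfloor$ and absolute constants $c,C$ we conclude that
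$$\pi_2\le Ce^{-cd},\qquad\pi_{k_0}\le d^{-(1/2-o(1))d}\quad(d\to\infty).\tag{14}$$

For $p<\infty$ take $\phi(x)=|x|^{p-1}\operatorname{sign}x$. The first term in (13) equals $1/\gamma_p$, and the second tends to zero by (14). Together with (7) this proves the first part of (8).

For $p=\infty$ fix $\delta\in(0,1)$ and take
$$\phi(x)=1_{\{|x|>t\}}\operatorname{sign}x,\qquad t^2=(1-\delta)d\log d.$$
The first term in (13) is at most $1/t$. For odd $k$,
$$a_k=\sqrt{2/\pi}\;e^{-t^2/2}\,\mathrm{He}_{k-1}(t)/\sqrt{k!}.$$
The zeros of $\mathrm{He}_{k-1}$ are symmetric and lie in $[-2\sqrt k,2\sqrt k]$. Thus $|a_k/a_1|\le t^{k-1}$ for $k\le k_0$ and large $d$. Moreover $\sum_ka_k^2/a_1^2=\mathbb P(|g|>t)/a_1^2\le e^{t^2/2}$. The sum in (13) is therefore at most
$$k_0t^{2k_0}\pi_2+e^{t^2/2}\pi_{k_0}.$$
This is exponentially small in $d$ by (14), because $k_0t^{2k_0}=e^{o(d)}$. Hence $\kappa(\infty,d)\ge(1-o(1))t$, and $\delta$ was arbitrary.

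*Step 4. Upper estimate for $\kappa(\infty,d)$.*

We bound the volume by means of Šidák's inequality, an idea due to Gluskin [7]. Two grids are needed to get the sharp constant. Fix $\delta\in(0,1)$ and now put $t^2=(1+\delta)d\log d$.

Let $\mathcal G_1$ and $\mathcal G_2$ be the uniform grids with $\lceil\pi N/(\delta\sqrt d)\rceil$ and $\lceil\pi N/\delta\rceil$ points in each variable. For large $N$,
$$\operatorname{card}\mathcal G_1\le(2/\delta)^dd^{d/2}m,\qquad\operatorname{card}\mathcal G_2\le(2/\delta)^dd^dm.$$
For $\theta\in\mathcal G_2$ choose $\theta'\in\mathcal G_1$ with $\|\theta-\theta'\|_\infty\le\delta\sqrt d/N$. The mean square of a coordinate on $\Omega_N$ is $\sim2N^2/((d+1)(d+2))$. So for large $N$,
$$\mathbb E\big(Y(\theta)-Y(\theta')\big)^2\le\frac1m\sum_{\nu\in\Omega_N}\langle\nu,\theta-\theta'\rangle^2\le2\delta^2.$$

Consider the conditions $|Y|\le t$ on $\mathcal G_1$ and $|Y(\theta)-Y(\theta')|\le2\delta t$ on $\mathcal G_2$. At a single point they fail with probability at most $e^{-t^2/2}$ and $e^{-t^2}$, respectively. By Šidák's inequality they all hold with probability at least $e^{-\tau m}$, where
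$$\tau=4(2/\delta)^dd^{-\delta d/2}\to0\qquad(d\to\infty).$$
By (3), they imply $\|Y\|_\infty\le t':=\frac{1+2\delta}{1-\delta}\,t$.

Take $d$ so large that $\tau<\delta^2/4$. The chi-square bound $\mathbb P(\|Y\|_2^2\le1-\delta)\le e^{-\delta^2m/4}$ then gives, for large $N$,
$$\tfrac12e^{-\tau m}\le\mathbb P\big(\|Y\|_\infty\le t',\ \|Y\|_2^2>1-\delta\big)\le\Big(\frac m{2\pi}\Big)^{m/2}e^{-(1-\delta)m/2}\operatorname{vol}\big(t'B_\infty(T_N)\big).$$
By (1) this means $\kappa(\infty,d)\le e^{\tau+\delta/2}\,t'$. Letting $d\to\infty$ and then $\delta\to0$ completes the proof. $\square$

Kühn's theorem gives the order of $\log\mathcal N(\varepsilon,I_p)$, and hence the order of $\log e_k(I_p)$. Our main result determines $e_k(I_p)$ itself up to strong equivalence.

**Theorem 6.** *Fix $\sigma>0$, $d\in\mathbb N$ and $2\le p\le\infty$, and put*
$$\lambda_p=\big(\sqrt2\,e^{-\sigma^2/8}\big)^d\Big(\frac\pi4\Big)^{d/p}\kappa(p,d).$$
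*Then*
$$\log\mathcal N(\varepsilon,I_p)=\Phi(\varepsilon)+\big(\log\lambda_p+o(1)\big)D(\varepsilon)\qquad\text{as }\varepsilon\to0.\tag{15}$$
*If $\varepsilon_k$ is defined by $\Phi(\varepsilon_k)=k\log2$, then*
$$e_k(I_p)\sim\lambda_p\,\varepsilon_k\qquad\text{as }k\to\infty.\tag{16}$$

**Proof.** We use the notation of Lemma 4, so that $m=\operatorname{card}\Lambda$. Let
$$V_\Lambda=\operatorname{span}\{\chi_\alpha:\alpha\in\Lambda\},\qquad W=\{f\in V_\Lambda:\|wf\|_p\le1\}.$$

*Step 1. The volume of $W$.*

For a weight $u\ge0$ on $\mathbb T$ let $\mathfrak G(u)=\exp\int\log u$ be its geometric mean. Then $\mathfrak G(w_1)=e^{-q}(\pi/4)^{1/p}$. We claim that
$$\operatorname{vr}(W)\to\frac1{\kappa(p,d)\,\mathfrak G(w_1)^d}.\tag{17}$$

First replace $w_1$ by a non-zero cosine polynomial $u\ge0$. Denote the resulting unit balls in $V_\Lambda$ for the exponents $p$ and $2$ by $W_p(u)$ and $W_2(u)$. By Lemma 4(a), the space $E=u^{\otimes d}V_\Lambda$ lies in some $V_N$ with $\dim E/\dim V_N\to1$. Lemma 2 and Theorem 5 give
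$$\frac{\operatorname{vr}(W_p(u))}{\operatorname{vr}(W_2(u))}=v_p(E)\to\frac1{\kappa(p,d)}.$$

Let $\tau_l$ be the distance of $\chi_l$ from $\operatorname{span}\{\chi_0,\dots,\chi_{l-1}\}$ in the norm $\|uf\|_2$. Szegő's theorem on the leading coefficients of orthogonal polynomials [17, Theorem 12.7.1] states, in our normalization, that $\tau_l\to\mathfrak G(u)$.

Since $\Lambda$ is a lower set, tensor products of the one-dimensional orthogonal polynomials form an orthogonal basis of $V_\Lambda$ for the weight $u^{\otimes d}$. It is related to $(\chi_\alpha)$ by a triangular matrix with unit diagonal. Hence
$$\operatorname{vr}(W_2(u))^{-1}=\Big(\prod_{\alpha\in\Lambda}\tau_{\alpha_1}\cdots\tau_{\alpha_d}\Big)^{1/m}\to\mathfrak G(u)^d.$$
This proves (17) with $u$ in place of $w_1$.

By monotonicity it remains to find cosine polynomials $0\le u_-\le w_1\le u_+$ whose geometric means are arbitrarily close to $\mathfrak G(w_1)$. For $u_+$, approximate $w_1+\delta$ uniformly. For $u_-$, approximate the positive continuous function $\min\{w_1(t)/\sin^2t,\,1/\delta\}$ uniformly from below and multiply by $\sin^2t$. Letting $\delta\to0$ proves (17).

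Combining (17) with Lemma 4(d), we obtain
$$\Delta:=\log\frac{b_m\det A\prod_{\alpha\in\Lambda}s_\alpha}{\operatorname{vol}(\varepsilon W)}=\sum_{\alpha\in\Lambda}\log\frac{s_\alpha}\varepsilon+m\log\lambda_p+o(m).\tag{18}$$
By Lemma 4(c), this is the right-hand side of (15).

*Step 2. Lower estimate.*

The operator $I_p=SU$ maps the unit ball of $\ell_2(\Lambda)$ onto an ellipsoid $\mathcal E_0\subset V_\Lambda$, whose volume is the numerator in (18). Lemma 1(a) gives $\log\mathcal N(\varepsilon,I_p)\ge\Delta$.

*Step 3. Upper estimate.*

Write $I_p=SPU+SP_\Gamma U+SP_{\Gamma'}U$, using the coordinate projections onto $\Lambda$, $\Gamma$ and $\Gamma'$. By Lemma 4(b), the third operator has norm $O(\varepsilon/n)$. The second has rank $O(n^{d-1})$ and norm $O(\varepsilon n^{2d})$. We apply to it the standard bound $\mathcal N(\delta,T)\le(1+2\|T\|/\delta)^{\operatorname{rank}T}$ with $\delta=\varepsilon/n$. Thus the image of the unit ball under the sum of these two operators is covered by $\exp O(n^{d-1}\log n)=e^{o(m)}$ balls of radius $C\varepsilon/n$.

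The first operator maps the unit ball onto an ellipsoid $\mathcal E$ with $\mathcal E_0\subset\mathcal E\subset V_\Lambda$. Since $PU=AP+Z$, Lemma 4(d) gives
$$\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}\mathcal E_0}=\frac{\det(AA^*+ZZ^*)^{1/2}}{\det A}\le\exp\Big(\frac12\|A^{-1}Z\|_{HS}^2\Big)=e^{o(m)}.$$
By Lemma 4(a), the bound for $\|A^{-1}\|$ and (4),
$$\mathcal E\supset c\,\varepsilon n^{d+1}B_2(V_\Lambda)\supset c'n\,\varepsilon W.$$
With $\varepsilon'=(1-C/n)\varepsilon$ we therefore have $\mathcal E+\varepsilon'W\subset(1+O(1/n))\mathcal E$. Lemma 1(a) yields $\log\mathcal N(\varepsilon',\mathcal E;\mathcal X)\le\Delta+o(m)$. Adding the two nets proves (15).

*Step 4. Entropy numbers.*

For fixed $a>0$, formulas (15) and (6) give
$$\log\mathcal N(a\lambda_p\varepsilon_k,I_p)=k\log2-(\log a+o(1))D(\varepsilon_k).$$
For large $k$ this is less than $(k-1)\log2$ if $a>1$, and greater if $a<1$. This proves (16). $\square$

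**Remark 7.** Subtracting (15) for two exponents, we get for $2<p\le\infty$
$$\log\frac{\mathcal N(\varepsilon,I_p)}{\mathcal N(\varepsilon,I_2)}\sim\frac{2^d}{d!}\Big[\log\kappa(p,d)+d\Big(\frac12-\frac1p\Big)\log\frac4\pi\Big]\Big(\frac{\log\frac1\varepsilon}{\log\log\frac1\varepsilon}\Big)^d.\tag{19}$$
Both summands in the bracket are positive and independent of $\sigma$. More generally $\lambda_p$ is strictly increasing in $p$, so any two exponents are separated at this order.

By (6), the limit asked for in [9, Remark 4] exists:
$$\lim_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon,I_p)}{\psi_d(\varepsilon)}=\frac{2^d}{(d+1)!}.$$
The error terms are not claimed to be uniform in $\sigma$ or $d$. In particular, (8) describes the constants after the limit $\varepsilon\to0$ has been taken.

**Remark 8.** For $d=1$ the sum $\Phi$ can be evaluated. Put $f(y)=\log\Gamma(y+1)-y\log q$, write $\varepsilon=e^{-f(x)/2}$ with $x$ large, and let $u=x+\frac12$. The derivative $f'(y)=\log\frac{y+1/2}q+O((1+y)^{-2})$ is monotone, so
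$$2\Phi(\varepsilon)=\int_0^x(\lfloor y\rfloor+1)f'(y)\,dy=\frac{u^2}2\log\frac uq-\frac{u^2}4+O(\log u).$$
Stirling's formula gives $\varepsilon\sim(2\pi)^{-1/4}(eq/u)^{u/2}$. Dropping the term $O(\log u)$ changes $u$ by $O(1/u)$, and thus changes $\varepsilon$ by a factor $1+o(1)$. Therefore
$$e_k(I_p)\sim\Big(\frac2\pi\Big)^{1/4}\Big(\frac\pi4\Big)^{1/p}\kappa(p,1)\,e^{-\sigma^2/8}\Big(\frac{e\sigma^2}{8u_k}\Big)^{u_k/2},$$
where $u_k$ solves $u_k^2\big(2\log\frac{8u_k}{\sigma^2}-1\big)=8k\log2$. By (7), the ratio $e_k(I_\infty)/e_k(I_2)$ converges to a number that is at least $\sqrt{2e}$.

## 4. An application to small deviations of Gaussian processes

Let $X$ be the centered Gaussian field on $[0,1]^d$ with covariance $\exp(-\sigma^2\|x-y\|_2^2)$, and put
$$\varphi_p(\varepsilon)=-\log\mathbb P\big(\|X\|_{L_p([0,1]^d)}\le\varepsilon\big).$$
In [9] the order of $\varphi_p$ is deduced from the Kuelbs–Li correspondence between entropy and small deviations. That correspondence changes the radius by an unbounded factor, which by (6) would hide the term we are interested in. We use the volume formula (18) directly instead.

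**Theorem 9.** *Fix $\sigma>0$, $d\in\mathbb N$ and $2\le p\le\infty$. Then, as $\varepsilon\to0$,*
$$\varphi_p(\varepsilon)=\Phi\Big(\varepsilon\sqrt{e/D(\varepsilon)}\Big)+\big(\log\lambda_p+o(1)\big)D(\varepsilon).\tag{20}$$
*In particular, for $p>2$ the difference $\varphi_p(\varepsilon)-\varphi_2(\varepsilon)$ is strongly equivalent to the right-hand side of (19).*

**Proof.** We keep the notation of the previous proof and set
$$\mathcal P=\frac{\operatorname{vol}(\varepsilon W)}{(2\pi)^{m/2}\det A\prod_{\alpha\in\Lambda}s_\alpha}.$$
By (1), (18) and $m\sim D(\varepsilon)$,
$$-\log\mathcal P=\sum_{\alpha\in\Lambda}\log\frac{s_\alpha\sqrt{D(\varepsilon)/e}}\varepsilon+m\log\lambda_p+o(m).$$
By Lemma 4(c) this is the right-hand side of (20). So it suffices to show that $\mathbb P(\|X\|_{\mathcal X}\le\varepsilon)=\mathcal Pe^{o(m)}$. Write $X=\sum\xi_\alpha h_\alpha$ with independent standard normal variables $\xi_\alpha$.

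*Step 1. Upper estimate for the probability.*

By Anderson's inequality, deleting the terms with $\alpha\notin\Lambda$ can only increase the probability. The density of $P\xi$ is at most $(2\pi)^{-m/2}$. Hence
$$\mathbb P(\|X\|_{\mathcal X}\le\varepsilon)\le\mathbb P(SAP\xi\in\varepsilon W)\le\mathcal P.$$

*Step 2. Lower estimate for the probability.*

By Lemma 3 we have $X=\sum s_\beta y_\beta\chi_\beta$ with $y_\beta=\sum_\alpha U_{\beta\alpha}\xi_\alpha$, and the double series converges absolutely almost surely. The $y_\beta$ are jointly Gaussian with variances at most $\|U\|^2$. Fix $\delta>0$ and consider the events
$$\mathcal A_1=\big\{|y_\beta|\le n^{-2d-1}\text{ on }\Gamma,\ \ |y_\beta|\le|\beta|\text{ on }\Gamma'\big\},\qquad\mathcal A_2=\big\{\|Z\xi\|_2\le\delta\sqrt m\big\}.$$
Since $\Lambda$ is a lower set, both depend only on $(\xi_\alpha)_{\alpha\notin\Lambda}$.

Šidák's inequality and Lemma 4(b) give
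$$\mathbb P(\mathcal A_1)\ge\exp\big(-O(n^{d-1}\log n)\big)=e^{-o(m)}.$$
We have $\mathbb E\|Z\xi\|_2^2=o(m)$ by Lemma 4(d), and $\|Z\|\le\|U\|$. Gaussian concentration therefore shows that $\mathcal A_2$ fails with probability at most $e^{-c\delta^2m}$ for small $\varepsilon$. Thus $\mathbb P(\mathcal A_1\cap\mathcal A_2)\ge e^{-o(m)}$.

On $\mathcal A_1$, Lemma 4(b) gives $\|\sum_{\beta\notin\Lambda}s_\beta y_\beta\chi_\beta\|_{\mathcal X}\le C\varepsilon/n$. So $\|X\|_{\mathcal X}\le\varepsilon$ holds if, in addition,
$$S(AP\xi+Z\xi)\in(1-C/n)\,\varepsilon W.\tag{21}$$

Condition on values of $(\xi_\alpha)_{\alpha\notin\Lambda}$ in $\mathcal A_1\cap\mathcal A_2$. The vectors $P\xi$ that satisfy (21) form a set of volume $(1-C/n)^m(2\pi)^{m/2}\mathcal P$. By (4) and Lemma 4(a), we have $\|AP\xi+Z\xi\|_2=O(1/n)$ on this set, and hence $\|P\xi\|_2\le C\delta\sqrt m$. The conditional probability of (21) is therefore at least $\mathcal P\exp(-C\delta^2m-o(m))$, with $C$ independent of $\delta$. Letting $\delta\to0$ finishes the proof. $\square$

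**Remark 10.** Theorems 6 and 9 together give
$$\varphi_p(\varepsilon)=\log\mathcal N\Big(\varepsilon\sqrt{e/D(\varepsilon)},\,I_p\Big)+o(D(\varepsilon)).$$
By (6), this fails if the number $e$ is replaced by any other constant. The leading term is $\varphi_p(\varepsilon)\sim\frac{2^d}{(d+1)!}\psi_d(\varepsilon)$. This is the strong equivalence asked for in [9, Remark 8]; for $p=2$ see [8]. The exact value of $\kappa(p,d)$ for $p>2$ remains open.
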